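# Sharp Strict Anticoncentration for Independent Sums and Exact-Radius Testing Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng's exact-radius lower bound for identity testing relies on an anticoncentration lemma: a nonconstant, positively weighted sum of independent Bernoulli variables with success probabilities at least $1/4$ strictly exceeds its mean with probability at least $1/152$. We solve the extremal problem behind this lemma. For success probabilities at least $p\in(0,1)$, the optimal constant is $\max_{j\ge1}j(1-p)p^j$. Thus $1/152$ can be raised to $3/16$ and no further.

This is a special case of two sharp inequalities for sums of independent nonnegative integrable variables. The first gives the least probability that the sum lies strictly below $t\ge1$ times its mean, under a separate positive lower bound on each summand's relative mean absolute deviation. The second constrains only one summand of largest mean. It extends the Feige inequality to zero slack, where the means alone give no positive bound. Both rest on a product inequality that retains the law of every summand. For Zheng's deficit-preserving prior, the guaranteed mass beyond the radius is exactly $1/4$ in the limit of small objective.

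## 1 Introduction

A lower bound at an exact testing radius needs a prior that reaches beyond that radius. Zheng [Zhe] builds such a prior from independent coordinates whose total deficit has expectation exactly $\varepsilon$. A draw is an alternative only if its deficit strictly exceeds this expectation. Lemma 8.1 of [Zhe] shows that this happens with probability at least $1/152$, using only a lower bound on the success probabilities of the underlying Bernoulli variables.

The absence of slack separates this question from the usual small-deviation problem. Feige [Fei06] bounded $\mathbb P(S<\mathbb ES+\delta)$ from below when $S$ is a sum of independent nonnegative variables with means at most one. The optimal constant at $\delta=1$ was obtained in [FHW+26, NW26]. Ling [Lin26] proved Samuels' conjecture [Sam66], and with it the optimal bound $\min\{\delta/(1+\delta),1/e\}$. This bound vanishes at $\delta=0$. Han and Nie [HN26] found the optimal bound when the conditional mean of $S$ below the threshold is also given. Their bound can also vanish at zero slack.

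We determine the optimal bounds when the additional information is each summand's expected deficit below its own mean. Theorem 2.1 allows a different constraint on every summand and any threshold $t\,\mathbb ES$ with $t\ge1$. Theorem 2.2 constrains only one summand of largest mean, and allows additive slack as well. The laws need not be discrete, bounded, or identical.

**A boundary instance.** Toss two coins with success probabilities $1/4$ and $3/4$. The number of successes has mean one, and exceeds it with probability $3/16$. Up to scaling and deterministic terms, this is the only worst case of Zheng's lemma. For a general lower bound $p$, the worst case has equal weights and failure probabilities summing to one. All but at most one of these probabilities equal $1-p$.

**The product inequality.** Let $b$ be the mean shortfall of $S=\sum_iX_i$ below a threshold $\lambda$, conditional on $S<\lambda$. We prove
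$$\mathbb P(S<\lambda)\ge\prod_i\mathbb E(1-\theta_iX_i/b)_+$$
for coefficients $\theta_i\in[0,1]$ satisfying one linear equation. The positive parts keep a factor from vanishing when its summand is dispersed. The proof follows the convex shortfall functions of the partial sums and passes supporting lines from one to the next.

**Relation to earlier inequalities.** The parameter $b$, and product bounds obtained by allocating a total deficit among the summands, appear in Ling's proof [Lin26, Claim 3.2]. Discarding our positive parts gives a bound of the Ling–Han–Nie type, for which we claim no novelty. The new ingredient is the dependence on the individual laws. At $\lambda=\mathbb ES$, the means and $b$ give no positive bound once $b\le\mathbb EX_i$ for some $i$: that summand may take the value $\mathbb EX_i-b$ very rarely while all others are constant.

For weighted Bernoulli sums with a common parameter $p$, Alon, Emek, Feldman, and Tennenholtz [AEFT13] showed that the mean is reached with probability at least $p(1-p)/10$. Milojević and Sudakov [MS26] conjectured the bound $p$ for $p\le1/3$, which is proved in [WB26]. For a common parameter and signed weights, [KS26, Section 7.2] obtains a tail bound with leading term $p(1-p)$. In our setting, the value $p(1-p)$ for $p\le1/2$ can also be deduced from the Han–Nie bound and Jensen's inequality. Our theorems additionally cover $p>1/2$, unequal constraints, and thresholds above the mean.

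The order of the sample complexity of identity testing is known [Zhe, TH26]. Our application concerns the constant in one prior construction and does not change that order.

**Organization.** Section 2 states the results. Section 3 proves the product inequality. Sections 4 and 5 derive the exact minimum and its equality cases. Section 6 treats a single dispersed summand, and Section 7 returns to the testing prior.

## 2 Conventions and the sharp inequalities

Throughout, $X_1,\dots,X_n$ are independent, nonnegative, and integrable. Write $\mu_i=\mathbb EX_i$, $S=\sum_iX_i$, and $\mu=\mathbb ES$. We say that $X$ has *cap* $c$ if
$$\mathbb E\min\{X,\mathbb EX\}\le c\,\mathbb EX. \tag{1}$$
Equivalently,
$$\mathbb E(\mathbb EX-X)_+=\tfrac12\,\mathbb E|X-\mathbb EX|\ge(1-c)\,\mathbb EX.$$
Condition (1) holds whenever $\mathbb P(X>0)\le c$. Every nonconstant variable has a cap below one. The zero variable is the only constant with such a cap.

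For $\mathbf c\in(0,1)^n$ and $s\ge0$, define
$$\Pi_{\mathbf c}(s)=\min\Big\{\prod_i(1-r_i):\ 0\le r_i\le c_i,\ \sum_ir_i\le s\Big\}. \tag{2}$$
Lemma 4.1 shows that a minimizer fills the largest caps first. For $c\in(0,1)$, put
$$g_c(s)=\max_{j=0,1,2,\dots}(1-c)^j(1-s+jc). \tag{3}$$

**Theorem 2.1 (Exact lower tail).** *Fix $\mathbf c\in(0,1)^n$ and $t\ge1$. Over all families with $\mu>0$ in which $X_i$ has cap $c_i$,*
$$\min\ \mathbb P(S<t\mu)=\Pi_{\mathbf c}(1/t).$$
*Suppose also that $\sum_ic_i>1/t$. Such a family attains the minimum if and only if $X_i=\ell_i+bB_i$ almost surely for every $i$, where $b>0$, the Bernoulli variables $B_i$ have a parameter vector minimizing (2) at $s=1/t$, and the constants $\ell_i\ge0$ all vanish if $t>1$.*

For example, caps $(0.6,0.3,0.2)$ at $t=1$ give the minimum $0.4\cdot0.7\cdot0.9=0.252$. For $t<1$, the law of large numbers rules out a positive bound uniform in $n$.

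**Theorem 2.2 (One dispersed summand).** *Fix $c\in(0,1)$, $t\ge1$, and $\delta\ge0$, and put $h_*=\min\{c,1/(t+\delta)\}$. Consider all finite families in which every mean is at most one and some summand has mean one and cap $c$. Over these families,*
$$\inf\ \mathbb P(S<t\mu+\delta)=\inf_{0<h\le h_*}g_h\!\left(\frac{1-\delta h}{t}\right). \tag{4}$$
*When $\delta=0$, the infimum is attained and equals $g_c(1/t)$.*

Set
$$\gamma(p)=g_{1-p}(1)=\max_{j\ge1}j(1-p)p^j.$$
This equals $p(1-p)$ for $p\le1/2$ and tends to $1/e$ as $p\to1$.

**Corollary 2.3 (Strict anticoncentration).** *Let $0<p<1$. Both of the following bounds are attained.*

*(a) If $Z_1,\dots,Z_n\ge-1$ are independent and centered, and $\mathbb E|Z_i|\ge2p$ for at least one $i$, then $\mathbb P(\sum_iZ_i<0)\ge\gamma(p)$.*

*(b) Let $W=\sum_ia_iC_i$ be nonconstant, with $a_i>0$ and independent Bernoulli variables $C_i$ of success probabilities at least $p$. Then $\mathbb P(W>\mathbb EW)\ge\gamma(p)$. Equality holds exactly when the nonconstant terms have equal weights and their failure probabilities sum to one, with all but at most one equal to $1-p$.*

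## 3 A product inequality for lower tails

**Theorem 3.1.** *Suppose $\mathbb P(S<\lambda)>0$. Put $x=\lambda-\mu$ and $b=\mathbb E[\lambda-S\mid S<\lambda]$. There are $\theta_i\in[0,1]$ such that*
$$\sum_i\theta_i\mu_i=b-x,\qquad \mathbb P(S<\lambda)\ge\prod_i\mathbb E\left(1-\frac{\theta_iX_i}{b}\right)_+. \tag{5}$$

### 3.1 Shortfall functions and anchors

For $0\le j\le n$, define
$$R_j=\sum_{i\le j}(X_i-\mu_i),\qquad m_j(z)=\mathbb E(z-R_j)_+,\qquad F_j(z)=\mathbb P(R_j<z).$$
The function $m_j$ is convex, is at least $z_+$, and is strictly increasing wherever it is positive. It vanishes exactly where $F_j$ does. Independence gives
$$m_j(z)=\mathbb E\,m_{j-1}(z+\mu_j-X_j),\qquad F_j(z)=\mathbb E\,F_{j-1}(z+\mu_j-X_j). \tag{6}$$

For convex $f$, centered $Z$, and $\theta\in[0,1]$, we have
$$\mathbb Ef(\theta Z)\le\theta\,\mathbb Ef(Z)+(1-\theta)f(0)\le\mathbb Ef(Z).$$
Consequently
$$m_j(z)\ge\mathbb E\,m_{j-1}(z+\theta\mu_j-\theta X_j). \tag{7}$$
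In particular, $m_j\ge m_{j-1}$.

For any $b>0$, call $z$ a *$b$-anchor at stage $j$* if
$$m_j(z)\ge bF_j(z)>0.$$
The anchors at stage zero form the interval $[b,\infty)$. For $u\ge0$ we have $m_j(z-u)\ge m_j(z)-uF_j(z)$. At an anchor this gives
$$m_j(z-u)\ge m_j(z)(1-u/b)_+. \tag{8}$$

Anchors can be traced backward: *if $z$ is a $b$-anchor at stage $j\ge1$, some point at most $z+\mu_j$ is a $b$-anchor at stage $j-1$.*

To see this, suppose there is no such point. Evaluate $m_{j-1}-bF_{j-1}$ at the random point $z+\mu_j-X_j$. The result is zero where $F_{j-1}$ vanishes and negative elsewhere. The latter event has positive probability because $F_j(z)>0$. Equation (6) then gives $m_j(z)<bF_j(z)$, a contradiction.

### 3.2 Passing supporting lines forward

**Lemma 3.2.** *Let $n\ge1$, $b>0$, and $x\le b$. Suppose some point at most $x+\mu_n$ is a $b$-anchor at stage $n-1$. There are points $b=z_0\ge\dots\ge z_n=x$ and coefficients $\theta_j\in[0,1]$ with $z_{j-1}-z_j=\theta_j\mu_j$ such that, writing*
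$$P_j=\prod_{i\le j}\mathbb E(1-\theta_iX_i/b)_+,$$
*the following hold.*

*(i) $m_j(z_j)\ge bP_j$.*

*(ii) If $z_j>x$, then $m_j(z_j-u)\ge P_j(b-u)_+$ for all $u\ge0$.*

*(iii) If $z_j>x$ and $\theta_j>0$, then $z_j$ is a $b$-anchor at stage $j$.*

*Proof.* Put $y_n=x$. Tracing the given anchor backward produces anchors $y_j$ at stages $0\le j<n$, with $y_{j-1}\le y_j+\mu_j$ for $1\le j\le n$. We may lower $y_0$ to $b$. Define the truncated running minimum
$$z_j=\max\Big\{x,\ \min_{i\le j}y_i\Big\}.$$
Then $z_0=b$, $z_n=x$, and $0\le z_{j-1}-z_j\le\mu_j$. This defines $\theta_j$, with $\theta_j=0$ when $\mu_j=0$. If $z_{j-1}>z_j>x$, then $j<n$ and $z_j=y_j$, which proves (iii).

We prove (i) and (ii) by induction. Both hold at stage zero, where $m_0(z)=z_+$. If $\theta_j=0$, both follow from $m_j\ge m_{j-1}$.

If $\theta_j>0$, then $z_{j-1}>x$. Equation (7) and the preceding instance of (ii) give
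$$m_j(z_j)\ge\mathbb E\,m_{j-1}(z_{j-1}-\theta_jX_j)\ge P_{j-1}\,\mathbb E(b-\theta_jX_j)_+=bP_j.$$
This is (i). When $z_j>x$, combining it with (iii) and (8) gives (ii). □

*Proof of Theorem 3.1.* An empty sum has $b=x$, and the claim is immediate. Otherwise, $m_n(x)=bF_n(x)>0$, so $x$ is a $b$-anchor at stage $n$. Also $b\ge m_n(x)\ge x$. One backward step supplies the hypothesis of Lemma 3.2. The decrements $\theta_j\mu_j$ sum to $b-x$, and (i) at stage $n$ reads $bF_n(x)\ge bP_n$. □

## 4 From the product inequality to the exact minimum

**Lemma 4.1.** *In (2), a minimizer is obtained by filling the caps in decreasing order until either the budget $s$ or the caps are exhausted. If $\sum_ic_i>s$, every minimizer has sum $s$ and at most one coordinate with $0<r_i<c_i$.*

*If all caps equal $c$, then $\Pi_{\mathbf c}(s)\ge g_c(s)$, with equality when $nc>s$. The maximum in (3) is attained at $j=\lfloor s/c\rfloor$, and $g_c(s)$ is nonincreasing in both $c$ and $s$.*

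*Proof.* All factors in (2) are positive, so increasing a coordinate strictly decreases the product. Suppose $i\ne k$, $r_i\ge r_k>0$, and $r_i<c_i$. Moving a small amount $u>0$ from $r_k$ to $r_i$ changes the product of their two factors by
$$-u(r_i-r_k)-u^2<0.$$
These two observations give the stated properties of every minimizer.

Order the caps decreasingly. Sorting a feasible vector decreasingly preserves feasibility. In a sorted minimizer, the transfer argument shows that $r_k>0$ forces $r_i=c_i$ for all $i<k$. This is the stated filling rule.

For equal caps and $nc>s$, the minimum is therefore $(1-c)^j(1-s+jc)$ with $j=\lfloor s/c\rfloor$. As a function of $s\ge0$, this expression is continuous and piecewise linear, with increasing slopes $-(1-c)^j$. It equals the maximum of its affine pieces, which is (3). The remaining assertions follow from inclusion of feasible sets. □

*Proof of the minimum in Theorem 2.1.* Put $\lambda=t\mu$ and $x=\lambda-\mu\ge0$. Some summand is nonzero and hence nonconstant. Thus $\mathbb P(S<\lambda)>0$, and Theorem 3.1 applies. Nonnegativity gives $b\le\lambda$. Set
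$$w_i=\frac{\theta_i\mu_i}{b},\qquad r_i=\mathbb E\min\{\theta_iX_i/b,1\}.$$
Then $r_i\le w_i$, and
$$\sum_ir_i\le\sum_iw_i=1-\frac xb\le1-\frac x\lambda=\frac1t. \tag{9}$$
In particular, $w_i\le1$. For $\mu_i>0$, the cap condition gives
$$r_i=\mathbb E\min\{w_iX_i/\mu_i,1\}\le\mathbb E\min\{X_i/\mu_i,1\}\le c_i. \tag{10}$$
For $\mu_i=0$, we have $r_i=0$. Hence
$$\mathbb P(S<t\mu)\ge\prod_i(1-r_i)\ge\Pi_{\mathbf c}(1/t). \tag{11}$$

For attainment, let the $X_i$ be Bernoulli variables whose parameters minimize (2) at $s=1/t$. They have the required caps, and $0<t\mu\le1$. The event $S<t\mu$ is exactly the event that all of them vanish. □

## 5 Equality cases

Assume $\sum_ic_i>1/t$. For a family of the form stated in Theorem 2.1, the Bernoulli parameters sum to $1/t$. Hence $S<t\mu$ exactly when every $B_i$ vanishes, and the minimum is attained.

Conversely, suppose equality holds throughout (11). Then $r$ is a minimizer, so Lemma 4.1 forces equality throughout (9). In particular, $r_i=w_i$ for every $i$. We first show that
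$$S\ge\lambda-b\quad\text{almost surely}. \tag{12}$$
If $t>1$, then $x>0$, and equality in (9) gives $b=\lambda$. This proves (12) in that case.

### 5.1 The threshold at the mean

Let $t=1$, so $x=0$. Use the points $z_j$ and products $P_j$ of Lemma 3.2. The $r_i$ sum to one and are each below one, so at least two are positive. By Lemma 4.1, some index has $r_k=c_k$. Choose the last such $k$, and write $c=c_k$ and $Y=X_k/\mu_k$.

The equality $r_k=w_k=c$ gives $cY\le1$ almost surely. Equality in (10) excludes $0<Y<1/c$. Therefore $X_k=aB$, where $B$ is Bernoulli with parameter $c$ and $a=b/\theta_k\ge b$.

At most one $r_i$ with $i>k$ is positive, and $z_k=b\sum_{i>k}r_i$. Thus $P_n=P_k(1-z_k/b)>0$. The point $z_k$ is either zero or an anchor at stage $k$, so (8) gives
$$bP_n=m_n(0)\ge m_k(0)\ge m_k(z_k)(1-z_k/b)\ge bP_n.$$
It follows that
$$m_n(0)=m_k(0),\qquad m_k(z_k)=bP_k. \tag{13}$$

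Put $v=z_k+\mu_k=z_{k-1}+c(a-b)$. By (6), the second equality in (13) becomes
$$(1-c)\,m_{k-1}(v)+c\,m_{k-1}(v-a)=(1-c)\,bP_{k-1}.$$
We know that $m_{k-1}(z_{k-1})\ge bP_{k-1}>0$. Strict monotonicity therefore forces $a=b$ and $m_{k-1}(z_{k-1}-b)=0$.

Hence $R_{k-1}\ge z_{k-1}-b$ almost surely. By Lemma 3.2(ii), the right derivative of $m_{k-1}$ at $z_{k-1}-b$ is at least $P_{k-1}>0$. So $R_{k-1}$ has an atom there. Since $R_k=R_{k-1}+b(B-c)$ and $z_k=z_{k-1}-bc$,
$$R_k\ge z_k-b\ \text{ almost surely},\qquad\mathbb P(R_k=z_k)>0.$$

Let $V=R_n-R_k$. Conditional Jensen's inequality gives $\mathbb E[(-R_k-V)_+\mid R_k]\ge(-R_k)_+$. The first equality in (13) makes this an equality almost surely. On the atom $R_k=z_k\ge0$, it says that $\mathbb E(-z_k-V)_+=0$. Thus $V\ge-z_k$, so $R_n\ge-b$. This proves (12).

### 5.2 Recovering the summands

By (12) and the definition of $b$, we have $S=\lambda-b$ almost surely on $\{S<\lambda\}$. Let $\ell_i$ be the essential infimum of $X_i$. Independence implies that $\sum_i\ell_i=\lambda-b$, that each $X_i$ has an atom at $\ell_i$, and that $X_i-\ell_i$ has no mass in $(0,b)$.

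Put $r_i'=\mathbb P(X_i>\ell_i)$. Then
$$\mathbb P(S<\lambda)=\prod_i(1-r_i'),\qquad b\sum_ir_i'\le\sum_i(\mu_i-\ell_i)=b-x=\frac bt. \tag{14}$$
In particular, $\mu_i\le\ell_i+b$, so $X_i<\mu_i$ requires $X_i=\ell_i$. The cap condition gives
$$(1-c_i)\mu_i\le\mathbb E(\mu_i-X_i)_+\le(1-r_i')\mu_i.$$
Hence $r_i'\le c_i$, which is also true when $\mu_i=0$.

Thus $r'$ is feasible in (2) and attains the minimum. Its sum is $1/t$, so equality holds in (14), and $X_i-\ell_i\in\{0,b\}$ almost surely. When $t>1$, the identity $b=\lambda$ forces every $\ell_i$ to vanish. This completes Theorem 2.1. □

## 6 One dispersed summand

We prove Theorem 2.2. Write $s(h)=(1-\delta h)/t$.

For $h\le h_*$, we have $s(h)\ge h$. Take $X_i=B_i/h$, where $\lfloor s(h)/h\rfloor$ Bernoulli parameters equal $h$ and one further parameter brings their sum to $s(h)$. This family satisfies the hypotheses and has $t\mu+\delta=1/h$. Its lower-tail probability is $g_h(s(h))$. This proves that the left side of (4) is at most the right side.

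For the converse, relabel so that $X_n$ has mean one and cap $c$. Put
$$\lambda=t\mu+\delta,\qquad x=\lambda-\mu,\qquad F=F_n(x)>0,\qquad b_0=m_n(x)/F.$$
If $0<b\le\lambda$, then $b-x\le\mu$, so $t(b-x)\le b-x+(t-1)\mu=b-\delta$. Therefore
$$1-x/b\le s(1/b). \tag{15}$$
Also, a factor in (5) is at least $1-\theta_i\mu_i/b$, and $\theta_i\mu_i/b\le1/b$.

### 6.1 Two direct cases

Suppose $b_0\ge1/h_*$. Theorem 3.1, Lemma 4.1, and (15) give $F\ge g_h(s(h))$ with $h=1/b_0$.

Next suppose $b_0<1/h_*$ and $h_*=1/(t+\delta)$. Since $\mu\ge1$ and $s(h_*)=h_*$,
$$F\ge x/b_0\ge(t+\delta-1)h_*=1-h_*=g_{h_*}(s(h_*)).$$

In the remaining case, $h_*=c<1/(t+\delta)$ and $b_0<1/c$. Put $\sigma=s(c)\in(c,1]$. We show that $F\ge g_c(\sigma)$, according to whether the other summands have a suitable anchor.

### 6.2 When an anchor exists

Suppose some $y\le x+1$ is a $(1/c)$-anchor at stage $n-1$. Since $R_{n-1}\ge1-\mu$, we have $1/c\le y+\mu-1\le\lambda$. Also $1/c>b_0\ge x$.

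Apply Lemma 3.2 with $b=1/c$. By (15) and Lemma 4.1,
$$F=\frac{m_n(x)}{b_0}\ge c\,m_n(x)\ge\prod_i(1-c\,\theta_i\mu_i)\ge g_c(\sigma).$$

### 6.3 When no anchor exists

We first note that $h\mapsto g_h(\sigma-h)$ is nondecreasing on $(0,\sigma)$. On the piece $\sigma/(j+2)\le h\le\sigma/(j+1)$, it equals
$$(1-h)^j\big(1-\sigma+(j+1)h\big).$$
The second factor lies in $(0,1]$. The logarithmic derivative is therefore at least $j+1-j/(1-h)$, which is nonnegative because $h\le1/(j+1)$. Adjacent pieces agree at their common endpoint.

Now suppose that no point at most $x+1$ is a $(1/c)$-anchor at stage $n-1$. We claim that
$$F_{n-1}(x+v)\ge v\,g_c(\sigma-c)\qquad(0<v\le1). \tag{16}$$

Put $y=x+v>0$ and $h=F_{n-1}(y)/m_{n-1}(y)$. Both quantities in this ratio are positive. Since $y$ is not an anchor, $h>c$. The bound $R_{n-1}\ge1-\mu$ gives $1/h\le\lambda$. By (15), $1-xh\le s(h)\le\sigma$, and hence
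$$yh\ge1-\sigma+vh\ge v(1-\sigma+h).$$

If $h\ge\sigma$, then $F_{n-1}(y)=h\,m_{n-1}(y)\ge hy\ge v$, which implies (16).

If $h<\sigma$, apply Theorem 3.1 and Lemma 4.1 to the first $n-1$ summands:
$$\begin{aligned}
F_{n-1}(y)&\ge g_h(1-yh)=\max_{j\ge0}(1-h)^j(yh+jh)\\
&\ge v\,g_h(\sigma-h)\ge v\,g_c(\sigma-c).
\end{aligned}$$
This proves (16).

Finally, average (16) with $v=1-X_n$ on the event $X_n<1$. The cap on $X_n$ gives
$$F\ge g_c(\sigma-c)\,\mathbb E(1-X_n)_+\ge(1-c)\,g_c(\sigma-c)=g_c(\sigma).$$
This establishes (4).

When $\delta=0$, monotonicity in $h$ places the minimum at $h_*$. If $c>1/t$, both $g_{h_*}(1/t)$ and $g_c(1/t)$ equal $1-1/t$. Theorem 2.2 follows. □

*Proof of Corollary 2.3.* For (a), apply Theorem 2.2 to $X_i=1+Z_i$, with $c=1-p$, $t=1$, and $\delta=0$. Centering the extremal family gives attainment.

For (b), apply Theorem 2.1 to $X_i=a_i(1-C_i)$, with every cap equal to $1-p$. Add zero variables until the caps sum to more than one. Each $X_i$ takes the value zero, so the shifts $\ell_i$ vanish. Lemma 4.1 identifies the minimizing parameters. □

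## 7 The limit of the deficit-preserving prior

Corollary 2.3 gives $\gamma(1/4)=3/16$ as the optimal constant in [Zhe, Lemma 8.1]. The prior in [Zhe, Section 9] has success probabilities at least $1/2$, so the relevant value there is $\gamma(1/2)=1/4$. We show that this value remains optimal for arbitrarily cheap moment witnesses.

We recall the facts needed from that construction. Fix a reference $q$, a radius $\varepsilon\ge1/256$, and a Poisson sample parameter $N\ge1$. A *witness* consists of scalar laws $U_i$ on $[0,1]$ with $\sum_i\mathbb EU_i=1$ and $\sum_i\mathbb E(q_i-U_i)_+\ge\varepsilon$. With $\bar u_i=\mathbb EU_i$ and $\omega_i=\mathbb E(U_i-q_i)^2$, its objective is
$$\max\Big\{N\sum_i\frac{(\bar u_i-q_i)^2}{\bar u_i+q_i},\ N^2\sum_i\frac{\omega_i^2}{q_i^2+\omega_i}\Big\}. \tag{17}$$

For sufficiently small $\eta$, a witness of objective at most $\eta$ yields independent intensities and a prior with the following properties [Zhe, Sections 9.1–9.2].

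- The total deficit $D$ of the intensities has mean $\varepsilon$. Up to a constant, it is a nonconstant, positively weighted sum of independent Bernoulli variables with success probabilities at least $1/2$.
- On an event $G$, the drawn probability vector has total-variation distance $D$ from $q$. Outside $G$, it equals $q$.
- Both $\mathbb P(G^c)$ and the total-variation distance between the Poisson sample mixture and the null are $O(\eta^{1/4})$, with universal constants.

The prior's *far mass* is $\rho=\mathbb P(G\cap\{D>\varepsilon\})$.

**Proposition 7.1.** *For sufficiently small $\eta$, this prior satisfies $\rho\ge1/4-O(\eta^{1/4})$. It therefore forces worst-case error at least $1/5-O(\eta^{1/4})$ on every test using $\mathrm{Poi}(N)$ samples.*

*Conversely, fix $\varepsilon\in[1/256,1/4]$, $N\ge1$, and such an $\eta$. The infimum of $\rho$, over references with $\max_iq_i<1/8$ and witnesses of objective at most $\eta$, is at most $1/4$.*

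*Proof.* Corollary 2.3 gives $\rho\ge1/4-\mathbb P(G^c)$. A test with both errors at most $\alpha$ rejects under the mixture with probability at least $\rho(1-\alpha)$. Hence $\rho(1-\alpha)\le\alpha+O(\eta^{1/4})$, which gives the error bound.

For the converse, choose $0<\tau<1/2$, a small $a>0$, and a large integer $K$. Use three kinds of coordinates.

- Two coordinates have reference mass $2a$. Their laws take the value $a$ with probability $1/2+\tau$ and the value $3a$ otherwise.
- Another $K$ coordinates have reference mass $u=(1-4a)/K$. Their laws are uniform on $\{u-\kappa,u+\kappa\}$, where $K\kappa/2=\varepsilon-a(1+2\tau)$.
- One coordinate has reference mass zero and the constant law $4\tau a$.

For small $a$, we have $0<\kappa\le u$. The means sum to one, and the total expected deficit is exactly $\varepsilon$. The first sum in (17) is at most $\sum_i|\bar u_i-q_i|\le4a$. The second is at most $\sum_i\omega_i\le6a^2+1/K$. Thus small $a$ and large $K$ give objective at most $\eta$ and $\max_iq_i<1/8$.

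The two-point laws are already the minimum-variance local laws of [Zhe, Section 5], and their means do not exceed their reference masses. The construction leaves them unchanged and sets the last intensity to zero. Consequently
$$D-\varepsilon=a(C_1+C_2-1-2\tau)+V_K,$$
where $C_1,C_2$ are independent Bernoulli variables of parameter $1/2+\tau$, and $V_K$ is centered with variance $K\kappa^2/4$.

With $a$ and $\tau$ fixed, this variance tends to zero as $K\to\infty$. The first term is never zero, and is positive exactly when $C_1=C_2=1$. Hence
$$\rho\le\mathbb P(D>\varepsilon)\longrightarrow(1/2+\tau)^2.$$
Letting $\tau\to0$ completes the proof. □
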